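# Observability of Strapdown INS Ground Alignment under Arbitrary Rotation: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Ground alignment of a strapdown inertial navigation system (INS) with unknown constant sensor biases is known to be observable after successive rotations about two fixed axes, and to leave at most two indistinguishable states after rotation about one. This paper settles the question for every absolutely continuous attitude motion in the same model: known site, zero velocity and noise-free sensors. Away from the Earth's poles, we prove that any motion other than complete rest leaves at most two indistinguishable states. Two occur for exactly three families of motions. These are rotation about a fixed axis other than east-west, arbitrary spin about an axis that follows a pendulum law, and a family of coning motions. The second state is given explicitly in each case. As a consequence, a nonstatic motion with continuous angular rate that includes a period of rest is observable unless it belongs to the first family. At the poles, where heading is never observable, we determine exactly when the biases are.**

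## I. INTRODUCTION

A strapdown INS aligning on the ground must infer its attitude from gravity and the Earth rate, both sensed through biased instruments. At rest, attitude and biases cannot be separated, so the instrument is often rotated. It is then natural to ask which rotations make the separation possible.

Classical studies answer this question for linearized error models [2–4]. Wu, Zhang, Wu, Hu and Hu [1] treated the nonlinear equations directly. Their main result is that successive rotations about two different axes give an observable system, while rotation about a single axis leaves at most two indistinguishable states, and only one if the axis points east-west. Three issues remain.

1) Each rotation analyzed in [1] has a fixed axis, and either its speed is constant or the specific force has a nonvanishing derivative. Swaying and simultaneous rotation of two gimbals are not covered.

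2) The conditions for observability are sufficient only. They do not identify the ambiguous motions or bound the ambiguity of a general motion.

3) The proofs apply the assumed form of the rotation to the unknown solution. However, the rotation rate relative to the Earth depends on the unknown state, so a competing solution might explain the same data by a different kind of motion.

The global approach has since been applied to rotary systems [5], redundant sensor assemblies [6] and odometer-aided navigation [7]. Spielvogel and Whitcomb [8] designed an adaptive bias and attitude observer for a gyrocompass under unknown rotations. Yi, Wang and Manchester [9] gave a necessary and sufficient distinguishability condition for attitude estimation from vector measurements. Indistinguishable trajectories have also been studied for vision-aided navigation [10] and for navigation with unknown delays [11]. To our knowledge, neither a necessary and sufficient condition nor a bound valid for all motions is available for the problem of [1].

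Section II states the problem, and Section III gives the results. Section IV presents examples, and Section V concludes. The lemmas are proved in the Appendix.

There are two main contributions, both for nonpolar sites and with no prior knowledge of the motion. First, the bound of two states is extended from single-axis rotation to every nonstatic motion (Theorem 1). Second, all motions attaining the bound are identified (Theorem 2), which yields simple criteria containing the two-axis rule as a special case (Theorems 3 and 4). The model, the sphere argument for the accelerometer bias and the false bias values for a fixed axis come from [1].

## II. PROBLEM STATEMENT

The reference frame has axes $\mathbf e_1,\mathbf e_2,\mathbf e_3$ pointing north, west and up. The latitude $L$, the gravity magnitude $g>0$ and the Earth rate $\Omega>0$ are known. Write

$$\boldsymbol\omega_{ie}^n=[h,\ 0,\ v]^T,\qquad h=\Omega\cos L,\quad v=\Omega\sin L .$$

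Except in Section III-C, we assume $h>0$. The right-handed rotation by $\alpha$ about $\mathbf e_i$ is denoted by $\mathbf R_i(\alpha)$.

A *motion* is an absolutely continuous attitude path $\mathbf C=\mathbf C_b^n:[0,t_1]\to SO(3)$, where $t_1>0$. It is *static* if it is constant on the whole interval. Equations containing derivatives are understood almost everywhere. Define the body rate $\boldsymbol\omega$, the body-frame vertical $\mathbf u$ and the body-frame Earth rate $\mathbf w$ by

$$\dot{\mathbf C}=\mathbf C(\boldsymbol\omega\times),\qquad \mathbf u=\mathbf C^T\mathbf e_3,\qquad \mathbf w=\mathbf C^T\boldsymbol\omega_{ie}^n .$$

At zero ground velocity, the gyroscope and accelerometer outputs are [1, (5)–(7)]

$$\boldsymbol\omega_{ib}^b=\boldsymbol\omega+\mathbf w+\mathbf b_g, \tag{1}$$

$$\mathbf f^b=g\mathbf u+\mathbf b_a, \tag{2}$$

where $\mathbf b_g,\mathbf b_a\in\mathbb R^3$ are unknown constants.

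A *solution* is any triple $(\mathbf C',\mathbf b_g',\mathbf b_a')$ producing the same outputs as the true one. For given outputs and biases, (1) is a linear differential equation for the attitude matrix. Hence a solution is determined by its state at any one instant, and distinct solutions remain distinct on every subinterval.

Let $N$ be the number of solutions, including the true one. It equals the number of mutually indistinguishable initial states. The alignment is *observable* for the given motion if $N=1$.

By (1) and (2), a motion $\mathbf C'$ belongs to a solution if and only if there are constant vectors $\mathbf d$ and $\boldsymbol\beta$ such that

$$\mathbf u'-\mathbf u=\mathbf d, \tag{3}$$

$$(\boldsymbol\omega'+\mathbf w')-(\boldsymbol\omega+\mathbf w)=\boldsymbol\beta . \tag{4}$$

Its biases are then $\mathbf b_a'=\mathbf b_a-g\mathbf d$ and $\mathbf b_g'=\mathbf b_g-\boldsymbol\beta$, so we also call $\mathbf C'$ itself a solution. Thus $N$ does not depend on the true biases, and any solution can serve as the reference $\mathbf C$. A constant rotation of the body axes leaves $N$ unchanged.

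If $\mathbf C$ is static, every static $\mathbf C'$ satisfies (3) and (4). Hence $N=\infty$, as in [1, Theorem 1].

## III. GLOBAL OBSERVABILITY UNDER ARBITRARY ROTATION

We begin with six lemmas. The first two describe pairs of solutions.

LEMMA 1 *A motion $\mathbf C'$ is a solution with $\mathbf d=\mathbf 0$ if and only if $\mathbf C'=\mathbf R_3(\chi)\mathbf C$, where $\chi$ is continuously differentiable and, for a constant $\boldsymbol\beta$,*

$$\mathbf C\boldsymbol\beta=[\,h(\cos\chi-1),\ -h\sin\chi,\ \dot\chi\,]^T . \tag{5}$$

*In that case*

$$\dot\chi^2+4h^2\sin^2(\chi/2)=|\boldsymbol\beta|^2, \tag{6}$$

*and $\ddot\chi=-h^2\sin\chi$ wherever $\dot\chi\ne0$. See Appendix Section A.*

Since $h>0$, (5) shows that $\mathbf d=\boldsymbol\beta=\mathbf 0$ only when $\mathbf C'=\mathbf C$.

LEMMA 2 *A motion $\mathbf C'$ is a solution with $\mathbf d\neq\mathbf 0$ if and only if, after a constant rotation of the body axes,*

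$$\begin{aligned}\mathbf C&=\mathbf R_3(\sigma-\delta)\mathbf R_1(\theta)\mathbf R_3(\phi),\\ \mathbf C'&=\mathbf R_3(\sigma+\delta)\mathbf R_1(\pi-\theta)\mathbf R_3(\phi),\end{aligned} \tag{7}$$

*where $\sigma,\delta,\phi$ are absolutely continuous and satisfy*

$$\begin{aligned} r\cos\phi&=-h\sin\sigma\sin\delta,\\ s\dot\delta&=r\sin\phi-hc\sin\sigma\cos\delta,\\ c\dot\sigma&=\kappa+hs\cos\sigma\sin\delta .\end{aligned} \tag{8}$$

*Here $\theta\in[0,\pi/2)$, $r\ge0$ and $\kappa$ are constants, $c=\cos\theta$ and $s=\sin\theta$. In these axes*

$$\mathbf d=-2c\,\mathbf e_3,\qquad \boldsymbol\beta=2[\,r,\ 0,\ -\kappa-cv\,]^T . \tag{9}$$

*See Appendix Section B.*

The next three lemmas exclude triples of solutions, and the last concerns periods of rest.

LEMMA 3 *If three distinct solutions have the same accelerometer bias, they are static. See Appendix Section C.*

LEMMA 4 *If $\mathbf u$ is constant and the motion is not static, then $N\le2$. See Appendix Section D.*

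LEMMA 5 *If $\mathbf u$ is not constant, there are no three distinct solutions of which exactly two have the same accelerometer bias. See Appendix Section E.*

LEMMA 6 *Suppose (7) and (8) hold with $0<\theta<\pi/2$ and $r>0$. If $\mathbf C$ is constant on a subinterval of positive length, it is static. See Appendix Section F.*

### A. General Motion

THEOREM 1 *At a nonpolar site, every nonstatic motion has $N\le2$.*

PROOF OF THEOREM 1 If $\mathbf u$ is constant, apply Lemma 4. Otherwise $\mathbf u$ takes three distinct values. They lie on the unit sphere, so they are not collinear. Let $\mathbf a$ be a unit normal of the plane through them.

For any solution, $|\mathbf u+\mathbf d|=|\mathbf u|=1$ gives

$$\mathbf u(t)\cdot\mathbf d=-|\mathbf d|^2/2 . \tag{10}$$

Hence $\mathbf d=\lambda\mathbf a$, where $\lambda(\lambda+2\,\mathbf a\cdot\mathbf u)=0$ at the three chosen values. The accelerometer bias therefore has at most two possible values.

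Among three distinct solutions, at least two would share this bias. By (3), none of the solutions is static, so Lemma 3 prevents all three from sharing it. Lemma 5 excludes the remaining case. ∎

To decide between $N=1$ and $N=2$, we introduce three families of nonstatic motions.

- *Type I (fixed axis).* There are constant unit vectors $\mathbf a$ and $\mathbf m\ne\pm\mathbf e_2$ with $\mathbf C(t)\mathbf a\equiv\mathbf m$.
- *Type II (pendulum).* Equation (5) holds for a constant vector $\boldsymbol\beta$ and a nonconstant, continuously differentiable $\chi$.
- *Type III (coning).* After a constant rotation of the body axes, $\mathbf C$ is given by (7) and (8) with $0<\theta<\pi/2$ and $r>0$.

In Type II, the scalar equation (6) prescribes the path of one body axis, and the spin about that axis is arbitrary. In Type III, one body axis keeps a constant angle to the vertical, and (8) governs both its azimuth and the spin about it.

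THEOREM 2 *Consider a nonstatic motion at a nonpolar site.*

1) *If the motion is of Type I, II or III, then $N=2$. Otherwise the alignment is observable.*

2) *The three types are disjoint. For Type I the second solution is*

$$\mathbf C'=\mathbf S\mathbf C\mathbf H,\qquad \mathbf d=-2(\mathbf m\cdot\mathbf e_3)\mathbf a,\qquad \boldsymbol\beta=-2(\mathbf m\cdot\boldsymbol\omega_{ie}^n)\mathbf a, \tag{11}$$

*where $\mathbf S=\mathrm{diag}(1,-1,1)$ and $\mathbf H=\mathbf I-2\mathbf a\mathbf a^T$. For Type II it is $\mathbf R_3(\chi)\mathbf C$, with $\mathbf d=\mathbf 0$ and $\boldsymbol\beta$ as in (5). For Type III it is given by (7) and (9).*

3) *Rotation about a fixed east-west axis is observable, whatever its speed profile.*

PROOF OF THEOREM 2 *Each type has a second solution.* For Types II and III this follows from Lemmas 1 and 2.

For Type I, the reflection $\mathbf S$ fixes $\mathbf e_3$ and $\boldsymbol\omega_{ie}^n$. Thus $\mathbf C'=\mathbf S\mathbf C\mathbf H\in SO(3)$ has $\mathbf u'=\mathbf H\mathbf u$ and $\mathbf w'=\mathbf H\mathbf w$. Because $\boldsymbol\omega$ is parallel to $\mathbf a$, we also have $\boldsymbol\omega'=-\mathbf H\boldsymbol\omega=\boldsymbol\omega$. The products $\mathbf a\cdot\mathbf u=\mathbf m\cdot\mathbf e_3$ and $\mathbf a\cdot\mathbf w=\mathbf m\cdot\boldsymbol\omega_{ie}^n$ are constant, so (3) and (4) hold with the vectors in (11). These vectors both vanish only if $\mathbf m=\pm\mathbf e_2$.

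Theorem 1 now gives $N=2$ for all three types.

*No other motion has one.* Let $\mathbf C'\neq\mathbf C$ be a solution. Suppose first that $\mathbf d=\mathbf 0$, and apply Lemma 1. If $\chi$ is not constant, the motion is of Type II. If $\chi$ is constant, then $\cos\chi\ne1$, so $\mathbf C\boldsymbol\beta$ is a constant vector with nonzero north component. This is Type I.

Suppose next that $\mathbf d\ne\mathbf 0$, and apply Lemma 2. If $\theta=0$, then $\mathbf C\mathbf e_3=\mathbf e_3$, which is Type I. If $\theta>0$ and $r>0$, the motion is of Type III.

It remains to consider $\theta>0$ and $r=0$. On an interval where $\sin\sigma\ne0$, the first equation of (8) would give $\sin\delta\equiv0$, and the second would then give $\sin\sigma=0$. Hence $\sin\sigma\equiv0$, so $\sigma$ is constant. The second equation shows that $\delta$ is constant too. Then $\mathbf C\mathbf e_3$ is constant with vertical component $c>0$, which is Type I.

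*The types are disjoint.* The unique second solution identifies the type. Type III has $\boldsymbol\beta\times\mathbf d\ne\mathbf 0$, whereas Types I and II have $\boldsymbol\beta\times\mathbf d=\mathbf 0$. The vector $\mathbf C\boldsymbol\beta$ is constant for Type I and nonconstant for Type II.

*East-west axis.* Let $\mathbf C\mathbf a\equiv\mathbf e_2$. Then $\mathbf u$ covers an arc of a great circle. Such an arc cannot lie in a plane missing the origin, so (10) forces $\mathbf d=\mathbf 0$.

The second component of (5) reads $-h\sin\chi=\mathbf a\cdot\boldsymbol\beta$. Hence $\chi$ and $\mathbf C\boldsymbol\beta$ are constant. Since the motion is not static, $\boldsymbol\beta$ must be parallel to $\mathbf a$. The first component of (5) then gives $\cos\chi=1$, that is, $\mathbf C'=\mathbf C$. ∎

REMARK 1 The biases in (11) agree with [1, (25), (28)]. For a fixed axis, Theorem 2 adds that no further solution exists among motions of any kind. It also covers vertical rotation at varying speed, which [1, Theorems 5 and 6] exclude.

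REMARK 2 As $\mathbf m$ approaches $\pm\mathbf e_2$, the solution (11) approaches the true one. An arbitrarily small error in the direction of an east-west axis therefore creates a second solution arbitrarily close to the truth. This is consistent with [1, Table I], where the east-west case is globally observable but the linearized analysis finds it unobservable.

### B. Tumbling Alignment

A *fixed-axis segment* is a subinterval of positive length on which $\mathbf C\mathbf a$ is constant for some unit vector $\mathbf a$. A period of rest counts as such a segment. The segment is *rotating* if $\mathbf C$ is not constant on it.

THEOREM 3 *Consider a nonstatic motion at a nonpolar site that has at least one fixed-axis segment.*

1) *The motion is not of Type III.*

2) *If two rotating fixed-axis segments have nonparallel axes in the body frame, the alignment is observable.*

3) *Suppose $\boldsymbol\omega$ is continuous, or $[0,t_1]$ is a finite union of fixed-axis segments. Then the alignment is unobservable if and only if the entire motion is a rotation about one fixed axis that is not east-west.*

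PROOF OF THEOREM 3 Suppose a second solution exists. It remains a second solution on every rotating fixed-axis segment. By Theorem 2 applied to that segment, it is given there by (11). Hence the constant vectors $\boldsymbol\beta$ and $\mathbf d$ are both parallel to the axis of the segment.

They are not both zero, which proves 2). If there is a rotating segment, we also obtain $\boldsymbol\beta\times\mathbf d=\mathbf 0$, which excludes Type III. If there is a period of rest, Lemma 6 excludes Type III. This proves 1).

For 3), it remains to exclude Type II. In that type, $\mathbf C\boldsymbol\beta$ is constant on every fixed-axis segment by the preceding argument, and by (5) so is $\chi$. If finitely many segments cover $[0,t_1]$, then $\chi$ is constant, a contradiction.

Now let $\boldsymbol\omega$ be continuous. By (5), $\chi$ is twice continuously differentiable. Let $\chi_0$ be its value on a fixed-axis segment, so that $|\boldsymbol\beta|=2h|\sin(\chi_0/2)|\neq0$.

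If $\sin\chi_0=0$, then $\cos(\chi_0/2)=0$, and (6) gives

$$|\dot\chi|=2h|\cos(\chi/2)|\le h|\chi-\chi_0| .$$

Gronwall's inequality makes $\chi$ constant, a contradiction.

If $\sin\chi_0\ne0$, extend the segment to a maximal interval on which $\chi=\chi_0$. This interval has an endpoint $t_*\in(0,t_1)$, and continuity from inside the interval gives $\ddot\chi(t_*)=0$. But $t_*$ is a limit of instants at which $\dot\chi\ne0$, so Lemma 1 gives $\ddot\chi(t_*)=-h^2\sin\chi_0\ne0$. This is again a contradiction. ∎

The next criterion requires no continuity of the rate.

THEOREM 4 *At a nonpolar site, suppose that the motion has a fixed-axis segment, or that the accelerometer outputs do not lie in one plane. If*

$$\operatorname*{ess\,sup}_{t}\,|\boldsymbol\omega(t)\times\mathbf a|>\Omega\cos L\quad\text{for every unit vector }\mathbf a, \tag{12}$$

*then the alignment is observable. The threshold $\Omega\cos L$ cannot be lowered.*

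PROOF OF THEOREM 4 Condition (12) excludes static motion and Type I. Type III is excluded either by Theorem 3 or by (10), which makes its accelerometer outputs coplanar.

For Type II, (5) shows that $\dot\chi$ is absolutely continuous. Hence $\ddot\chi=0$, and so $\frac{d}{dt}(\mathbf C\boldsymbol\beta)=\mathbf 0$, almost everywhere on the set where $\dot\chi=0$. Elsewhere Lemma 1 gives

$$|\boldsymbol\omega\times\boldsymbol\beta|^2=\Big|\frac{d}{dt}(\mathbf C\boldsymbol\beta)\Big|^2=h^2(\dot\chi^2+h^2\sin^2\chi)\le h^2|\boldsymbol\beta|^2 . \tag{13}$$

Thus $\mathbf a=\boldsymbol\beta/|\boldsymbol\beta|$ violates (12). Theorem 2 yields observability.

For sharpness, fix $h'<h$. Let $\chi=\pi/2$ on an initial interval. Then let $\chi$ follow $\ddot\chi=-h^2\sin\chi$, starting with zero speed, until after it crosses zero. The right side of (5) is a Lipschitz path of constant norm $\sqrt2h$. Let a body axis $\mathbf a$ follow its direction. Let the body spin about $\mathbf a$ at rate $\lambda$ on the initial interval, and take $\boldsymbol\omega\cdot\mathbf a=0$ afterwards.

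This motion is of Type II and has a fixed-axis segment. Its accelerometer outputs are also noncoplanar, since $\mathbf u$ first traces an arc in the plane $\mathbf a\cdot\mathbf u=0$ and then leaves that plane.

Equality holds in (13) when $\chi=0$. Near that instant $|\boldsymbol\omega|\le h$, so all unit vectors in a neighborhood of $\pm\mathbf a$, independent of $\lambda$, move faster than $h'$. For large $\lambda$, all other unit vectors do so during the spin. Hence (12) holds with threshold $h'$, although $N=2$. ∎

REMARK 3 Condition (12) can be certified from raw outputs, without knowing the biases. If it fails for some $\mathbf a$, then (1) gives $|(\boldsymbol\omega_{ib}^b-\mathbf b_g)\times\mathbf a|\le2\Omega$. The gyroscope outputs then lie in a cylinder of diameter $4\Omega$, and any triangle in that cylinder has an altitude of at most $4\Omega$. It therefore suffices to find three gyroscope readings, taken at continuity points, that form a triangle whose altitudes all exceed $4\Omega\approx0.017$ deg/s.

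### C. Alignment at the Poles

THEOREM 5 *At a pole, heading is unobservable for every motion. The number of bias pairs $(\mathbf b_g,\mathbf b_a)$ consistent with the outputs is:*

1) *infinite, if $\mathbf u$ is constant;*

2) *two, if after a constant rotation of the body axes $\mathbf C=\mathbf R_3(\psi)\mathbf R_1(\theta)\mathbf R_3(\phi)$, with constant $\theta\in(0,\pi/2)$, constant $\dot\psi$ and nonconstant $\phi$;*

3) *one, in all other cases.*

PROOF OF THEOREM 5 The proofs of Lemmas 1 and 2 remain valid for $h=0$. Equation (5) becomes $\boldsymbol\beta=\dot\chi\mathbf u$, so every constant $\chi$ gives a solution. If $\mathbf u$ is constant, $\chi=\lambda t$ gives a solution with $\boldsymbol\beta=\lambda\mathbf u$ for every $\lambda$.

If $\mathbf u$ is not constant, $\boldsymbol\beta=\dot\chi\mathbf u$ forces $\boldsymbol\beta=\mathbf 0$. Thus the accelerometer bias determines the gyroscope bias. By (10), the former has at most two values.

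A second value requires (7) and (8) with $\theta>0$ and $\phi$ nonconstant. The first equation of (8) then gives $r=0$, and the other two say that $\delta$ and $\dot\sigma$ are constant. Hence $\psi=\sigma-\delta$ has constant rate. Conversely, a motion as in 2) satisfies (8) with $\sigma=\psi$, $\delta=0$, $r=0$ and $\kappa=c\dot\psi$. ∎

## IV. EXAMPLES

The following analytical examples show that a changing rotation axis does not by itself guarantee observability, even for smooth motion.

### A. Pendulum Motion

Take $|\boldsymbol\beta|=2h$ and $\chi=2\arcsin(\tanh ht)$. By (5), the body axis $\mathbf a=\boldsymbol\beta/(2h)$ follows

$$\mathbf C\mathbf a=[\,-\tanh^2ht,\ -\tanh ht\,\operatorname{sech}ht,\ \operatorname{sech}ht\,]^T ,$$

moving from the zenith toward the south. The body may spin about this axis in any manner.

The two solutions have the same initial attitude and the same accelerometer bias. Their gyroscope biases differ by $2\Omega\cos L$, which is at most about 30 deg/h. Their outputs agree for all time, while their heading difference tends to 180 deg.

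Other solutions of (6) give Type II motions with arbitrarily small $|\boldsymbol\beta|$. A positive prior bound on the bias magnitudes therefore cannot remove this ambiguity for all motions.

### B. Fast Coning Motion

Take $\theta=45$ deg, $r=2h$ and $\kappa/c=10$ deg/s. Substituting $\phi=\arccos(-\tfrac12\sin\sigma\sin\delta)$ turns (8) into a smooth, bounded differential system for $(\sigma,\delta)$. Start it at $\sigma=0$ and $\delta=90$ deg. Then

$$|\dot\delta|\le(2\sqrt2+1)h,\qquad |\dot\sigma-\kappa/c|\le h .$$

The azimuth rate $\dot\sigma-\dot\delta$ stays within 0.021 deg/s of 10 deg/s. During the first 600 s we have $\sin\delta>0.98$, so $\phi$ swings once per revolution with an amplitude between 29 and 30 deg.

Two gimbals thus move simultaneously, through large angles and far faster than the Earth, yet $N=2$. By (9), the two accelerometer biases differ by $\sqrt2g$. By Theorem 4, adding a period of rest of any positive length makes this motion observable.

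## V. CONCLUSIONS AND FUTURE WORK

For noise-free ground alignment at a known nonpolar site, with zero velocity and constant biases, the number of indistinguishable states has been determined for every absolutely continuous motion. It is infinite at rest, two for the fixed-axis, pendulum and coning families, and one otherwise. The two-axis rule follows as a special case. With a continuous rate and a period of rest, any change of rotation axis is enough.

These results concern exact uniqueness. They give no error bounds under sensor noise, and they do not cover unknown latitude or a lever arm between the sensors and the rotation center. Those extensions are left for future work.

## APPENDIX

### A. Proof of Lemma 1

The equality $\mathbf u'=\mathbf u$ holds exactly when $\mathbf C'\mathbf C^T$ fixes $\mathbf e_3$. This means $\mathbf C'=\mathbf R_3(\chi)\mathbf C$ with $\chi$ absolutely continuous. Then

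$$\boldsymbol\omega'-\boldsymbol\omega=\dot\chi\,\mathbf C^T\mathbf e_3,\qquad \mathbf w'-\mathbf w=\mathbf C^T(\mathbf R_3(-\chi)-\mathbf I)\boldsymbol\omega_{ie}^n ,$$

so (4) is equivalent to (5). The third component of (5) shows that $\chi$ is continuously differentiable, and taking norms gives (6).

Near an instant where $\dot\chi\ne0$, (6) expresses $\dot\chi$ as a smooth function of $\chi$. Differentiating (6) and dividing by $2\dot\chi$ gives the pendulum equation. ∎

### B. Proof of Lemma 2

Let $\mathbf C'$ be a solution with $\mathbf d\ne\mathbf 0$. Choose the body axes so that $\mathbf d=-2c\,\mathbf e_3$ with $0<c\le1$. Since $\mathbf u$ and $\mathbf u+\mathbf d$ are unit vectors,

$$\mathbf u=\mathbf R_3(-\phi)[0,s,c]^T,\qquad \mathbf u'=\mathbf R_3(-\phi)[0,s,-c]^T$$

for an absolutely continuous $\phi$, which we take constant if $s=0$. The body-frame vertical determines the attitude up to a left factor $\mathbf R_3$. This gives (7).

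For a motion $\mathbf R_3(\psi)\mathbf R_1(\theta)\mathbf R_3(\phi)$ with constant $\theta$, put $\mathbf W=\mathbf R_3(\phi)(\boldsymbol\omega+\mathbf w)$. Then

$$\mathbf W=\dot\phi\,\mathbf e_3+\mathbf R_1(-\theta)\begin{bmatrix}h\cos\psi\\-h\sin\psi\\ \dot\psi+v\end{bmatrix}=\begin{bmatrix}h\cos\psi\\ s(\dot\psi+v)-hc\sin\psi\\ \dot\phi+c(\dot\psi+v)+hs\sin\psi\end{bmatrix}. \tag{14}$$

For $\mathbf C$, use $\psi=\sigma-\delta$. For $\mathbf C'$, use $\psi=\sigma+\delta$ and replace $c$ by $-c$. Equation (4) becomes

$$\tfrac12\mathbf R_3(\phi)\boldsymbol\beta=\begin{bmatrix}-h\sin\sigma\sin\delta\\ s\dot\delta+hc\sin\sigma\cos\delta\\ -c(\dot\sigma+v)+hs\cos\sigma\sin\delta\end{bmatrix}.$$

A further rotation of the body axes about $\mathbf e_3$ shifts $\phi$ by a constant and brings $\boldsymbol\beta$ to the form (9). The last display is then (8). Conversely, the same computation shows that (7)–(9) imply (3) and (4). ∎

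### C. Proof of Lemma 3

Write the solutions as $\mathbf C_j=\mathbf R_3(\chi_j)\mathbf C_1$, with $\chi_1=0$. Put

$$x=\chi_2-\chi_1,\qquad y=\chi_3-\chi_2,\qquad z=\chi_1-\chi_3 .$$

Lemma 1 applies to each difference, and $x+y+z=0$.

Suppose one difference, say $x$, is not constant. Choose an interval on which $\dot x\neq0$ and each of $y,z$ either is constant or has a nonvanishing derivative. They cannot both be constant.

If neither is constant, adding the three pendulum equations gives

$$0=\sin x+\sin y+\sin z=-4\sin\tfrac x2\,\sin\tfrac y2\,\sin\tfrac z2 .$$

This is impossible, because each factor has only isolated zeros.

If one is constant, say $y$, then $\ddot z=-\ddot x$ gives $\sin(x+y)=\sin x$ for an interval of values of $x$. Hence $y\in2\pi\mathbb Z$, and two of the solutions coincide. This is also a contradiction.

All the $\chi_j$ are therefore constant, and they are distinct modulo $2\pi$. By (5), $\mathbf C_1$ maps two constant vectors to the constant vectors

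$$h[\cos\chi_j-1,\ -\sin\chi_j,\ 0]^T,\qquad j=2,3 .$$

These are chords joining one point of a circle to two other distinct points, so they are linearly independent. Thus $\mathbf C_1$ is constant, and so are $\mathbf C_2$ and $\mathbf C_3$. ∎

### D. Proof of Lemma 4

Let $\mathbf C'$ be a solution. By (3), $\mathbf u'$ is constant.

Suppose $\mathbf u'=\pm\mathbf u$. Both $\boldsymbol\omega$ and $\boldsymbol\omega'$ are then parallel to $\mathbf u$. Put $\mathbf n=\mathbf C^T\mathbf e_1$ and $\mathbf n'=\mathbf C'^T\mathbf e_1$. The part of (4) normal to $\mathbf u$ says that $\mathbf n'-\mathbf n$ is constant.

Both vectors lie on the unit circle normal to $\mathbf u$, and $\mathbf n$ takes infinitely many values because the motion is not static. A circle meets a nontrivial translate of itself in at most two points, so $\mathbf n'=\mathbf n$. Since $\mathbf n'$ and $\mathbf u'$ determine $\mathbf C'$, each sign gives at most one solution.

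Suppose instead that $\mathbf u'\ne\pm\mathbf u$. Lemma 2 applies with $s,c>0$ and constant $\phi$. By (8), $k_0=\sin\sigma\sin\delta$ is constant. Put $p=\cos\sigma\sin\delta$ and $q=\sin\sigma\cos\delta$. Differentiating $k_0$ gives $p\dot\sigma+q\dot\delta=0$, which by (8) is

$$sp(\kappa+hsp)+cq(r\sin\phi-hcq)=0 .$$

Also $p^2+k_0^2=\sin^2\delta$ and $q^2+k_0^2=\sin^2\sigma$, so

$$(p^2+k_0^2)(q^2+k_0^2)-k_0^2=0 .$$

The highest-degree parts of these two polynomials in $(p,q)$ are $h(s^2p^2-c^2q^2)$ and $p^2q^2$, which are coprime. The polynomials therefore have no common factor, and by Bézout's theorem they have finitely many common zeros.

By continuity, $p$ and $q$ are constant. So is $\sin(\sigma-\delta)=q-p$, and then (7) makes $\mathbf C$ static. This contradiction shows that the second case does not occur. ∎

### E. Proof of Lemma 5

Suppose that $\mathbf C_1\neq\mathbf C_2$ share an accelerometer bias and that $\mathbf C_3$ has a different one. We derive an identity between meromorphic functions of the spin angle and show that it cannot hold.

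Choose the time unit so that $h=1$. By Lemmas 1 and 2,

$$\mathbf C_{1,2}=\mathbf R_3(\psi_{1,2})\mathbf R_1(\theta)\mathbf R_3(\phi),\qquad \mathbf C_3=\mathbf R_3(\psi_3)\mathbf R_1(\pi-\theta)\mathbf R_3(\phi).$$

Because $\mathbf u$ is not constant, $0<s,c<1$ and $\phi$ is not constant. Let $\mathbf W_j$ be the vector (14) for $\mathbf C_j$, with $c$ replaced by $-c$ when $j=3$. By (4), each difference $\mathbf W_i-\mathbf W_j$ equals $\mathbf R_3(\phi)$ times a constant vector.

*1) The first two solutions.* After exchanging $\mathbf C_1$ and $\mathbf C_2$ if necessary, and rotating the body axes about $\mathbf e_3$, we may write

$$\mathbf W_1-\mathbf W_2=2\mathbf R_3(\phi)[r,0,k]^T,\qquad r,k\ge0,\quad (r,k)\ne(0,0).$$

In this proof, define $\sigma$ and $\delta$ by $\psi_{1,2}=\sigma\pm\delta$. By (14), the three components read

$$-\sin\sigma\sin\delta=r\cos\phi,\qquad s\dot\delta-c\cos\sigma\sin\delta=r\sin\phi,\qquad c\dot\delta+s\cos\sigma\sin\delta=k .$$

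Equivalently,

$$\begin{aligned} X&:=\cos\sigma\sin\delta=sk-cr\sin\phi,\\ Y&:=\sin\sigma\sin\delta=-r\cos\phi,\\ V&:=\dot\delta=ck+sr\sin\phi .\end{aligned} \tag{15}$$

Put

$$P:=\sin^2\delta=X^2+Y^2=r^2+k^2-V^2 .$$

If $r=0$, then $P$ and hence $\delta$ are constant. This gives $k=0$, which is excluded. Thus $r>0$.

Regard $X,Y,V,P$ as trigonometric polynomials in $\phi$. The product $YVP(1-P)$ is not identically zero. Since $\phi$ is continuous and nonconstant, there is a time interval $J$ on which $\phi$ is nonconstant and this product never vanishes. On $J$ we have $0<P<1$, and $\mu=\cot\delta$ satisfies

$$\mu^2=M:=(1-P)/P .$$

Differentiating $r^2+k^2-V^2=\sin^2\delta$ in time gives $2sVY\dot\phi=2\mu PV$. Differentiating the first line of (15) gives $-Y\dot\sigma+\mu XV=cY\dot\phi$. With $sV=cX+r\sin\phi$, these yield

$$\dot\phi=\frac{\mu P}{sY},\qquad \dot\sigma=\mu\,\frac{Xr\sin\phi-cY^2}{sY}. \tag{16}$$

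*2) The third solution.* The components of $\mathbf W_3-\frac12(\mathbf W_1+\mathbf W_2)$ are trigonometric polynomials in $\phi$. By (14), the first component is $\cos\psi_3-\mu X$. The scalar product of this vector with $[0,c,s]^T$ is

$$\sin\psi_3-2sc(\dot\sigma+v)-(s^2-c^2)\mu Y .$$

Substituting (16), we find trigonometric polynomials $A,B$ such that, on $J$,

$$\cos\psi_3=\mu X+A,\qquad \sin\psi_3=\mu T+B,$$

where

$$T=(1-4c^2)Y+\frac{2X(sk-X)}{Y}. \tag{17}$$

Define $F=M(X^2+T^2)$ and $G=XA+TB$. The relation $\cos^2\psi_3+\sin^2\psi_3=1$ gives $F+A^2+B^2-1=-2\mu G$, and hence

$$(F+A^2+B^2-1)^2=4MG^2 . \tag{18}$$

Both sides are meromorphic functions of $\phi$, and they agree on a real interval. Therefore (18) holds identically for complex $\phi$.

*3) The points $\phi=\pm\pi/2$.* At these points $Y$ has a simple zero, $sk-X=\pm cr\neq0$ and $P=X^2$.

Suppose $X^2\notin\{0,1\}$ at one of them. Then $M$ is finite and nonzero there, and $T$ has a simple pole. The left side of (18) has a pole of order four, while the right side has a pole of order at most two. This is impossible, so

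$$sk+cr,\ \ sk-cr\ \in\{-1,0,1\}.$$

As $k\ge0$ and $r>0$, either $k=0$ and $cr=1$, or $sk=cr=1/2$. In the first case $P=\sin^2\phi+c^{-2}\cos^2\phi\ge1$ for real $\phi$, contrary to $P<1$ on $J$. Hence $sk=cr=1/2$, and (15) and (17) give

$$X=\frac{1-\sin\phi}{2},\qquad Y^2=\frac{X(1-X)}{c^2},\qquad P=\frac{X(1-s^2X)}{c^2},\qquad \frac TY=1-2c^2-\frac{c^2}{1-X}. \tag{19}$$

*4) A complex zero of $P$.* Choose $\phi_0\in\mathbb C$ with $\sin\phi_0=1-2/s^2<-1$. Then $X(\phi_0)=1/s^2$ and $\cos\phi_0\ne0$. Hence $P$ has a simple zero at $\phi_0$ and $M$ has a simple pole, while $X,Y,T,A,B$ are holomorphic there.

The right side of (18) has at most a simple pole at $\phi_0$. The left side is a square, so any pole it has is of even order. Thus neither side has a pole.

Regularity of the left side forces $X^2+T^2=0$ at $\phi_0$. Regularity of the right side forces $G(\phi_0)=0$, and then $MG^2$ vanishes at $\phi_0$. Since $T=\pm iX\ne0$ there, $G=0$ also implies $A^2+B^2=0$. Equation (18) therefore gives

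$$F(\phi_0)=1 . \tag{20}$$

We now compute this value directly. At $\phi_0$ both $X^2+T^2$ and $X^2+Y^2$ vanish, so $(T/Y)^2=1$. By (19), $T/Y=2-3c^2$ there. As $c<1$, we must have $c^2=1/3$. With this value, (19) yields the identities

$$P=X(3-2X),\qquad 1-P=(1-X)(1-2X),\qquad X^2+T^2=\frac{X^2(3-2X)}{3(1-X)} .$$

Hence $F=X(1-2X)/3$. Since $X(\phi_0)=3/2$, we obtain $F(\phi_0)=-1$, contradicting (20). ∎

### F. Proof of Lemma 6

On the period of rest, $\phi$ and $\sigma-\delta$ are constant. The first equation of (8) can be written as

$$h[\cos(\sigma+\delta)-\cos(\sigma-\delta)]=2r\cos\phi ,$$

so $\sigma+\delta$ is constant there too. The constant values $(\sigma_0,\delta_0,\phi_0)$ satisfy (8) with zero derivatives.

The set of instants at which $(\sigma,\delta,\phi)=(\sigma_0,\delta_0,\phi_0)$ is nonempty and closed. It suffices to show that it is open in $[0,t_1]$, so we work near one of its points.

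If $\sin\phi_0\ne0$, the first equation of (8) locally expresses $\phi$ as a smooth function of $(\sigma,\delta)$. The other two equations then form a smooth system started at an equilibrium. Its solution is locally constant.

If $\sin\phi_0=0$, the first equation gives $\sin\sigma_0\ne0$, and the second gives $\cos\delta_0=0$. Put

$$E=|\sigma-\sigma_0|+(\delta-\delta_0)^2 .$$

Locally, $\sin\delta-\sin\delta_0=O(E)$ and $\cos\delta=O(\sqrt E)$. The third equation of (8) gives $\dot\sigma=O(E)$. The first gives

$$r^2\sin^2\phi=h^2(\sin^2\sigma_0\sin^2\delta_0-\sin^2\sigma\sin^2\delta)=O(E),$$

so the second gives $\dot\delta=O(\sqrt E)$.

The absolutely continuous function $E$ therefore satisfies $|\dot E|\le KE$ almost everywhere, for a constant $K$. By Gronwall's inequality, $E$ vanishes locally in both time directions. Then $\cos\phi$, and by continuity $\phi$, is locally constant as well. ∎
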